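# Nearly Optimal Fixed Preconditioning of Simultaneous Displacement Methods for M-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations for the linear complementarity problem that alternate componentwise minima with arbitrary linear preconditioners depending only on the system matrix $A$. For every nonsingular M-matrix we determine, up to logarithmic factors, how many steps such a method needs to gain one digit in an absolute norm, uniformly over right-hand sides and initial vectors. The answer is $\sqrt{\nu}$, where $\nu$ is the spectral radius of $A^{-1}\operatorname{diag}(A^{-1})^{-1}$. The logarithms involve the order $n$ and the spectral gap of the Jacobi matrix. We always have $\nu\le n$, however ill-conditioned $A$ is. The upper bound comes from a globally convergent method that cycles through logarithmically many fixed diagonal shifts of $A$. It holds for all H-matrices with positive diagonal elements, with $\nu$ computed from the comparison matrix.

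**Keywords:** Linear complementarity problem, H-matrix, M-matrix, preconditioning, convergence, lower bound.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The linear complementarity problem LCP$(A,b)$ asks for a vector $x$ with

$$x\ge0,\qquad Ax+b\ge0,\qquad x^T(Ax+b)=0.\tag{1}$$

Discretized obstacle and lubrication problems lead to (1) with an M-matrix, see [7].

Liu and Huang [15] proposed the preconditioned simultaneous displacement (PSD) method for (1), and proved convergence for H-matrices that satisfy an additional inequality. Their iteration can be written as

$$x^{k+1}=x^k-P\min(x^k,Ax^k+b),\tag{2}$$

where $P$ is a preconditioner of SSOR type. The modulus method and its splitting variants [2, 14] have a similar structure: all the linear algebra is fixed in advance, and the constraints are treated simultaneously by a componentwise operation.

For a linear system, the preconditioner $A^{-1}$ gives the solution in one step. For (1), the same preconditioners must serve all $2^n$ active sets, and it is not clear how much they can achieve. To our knowledge, the best global bounds for such methods grow like $\sqrt\kappa$, where $\kappa$ is a condition number. In the symmetric case this order is attained by accelerated projected gradients [4] and by the Peaceman–Rachford form of the modulus method, for which it is tight [8]. The lower bounds in [1, 17] do not settle the question, since they restrict the preconditioner or hide the operator from the method.

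In this paper, we answer the question for every M-matrix, up to logarithmic factors. Let $A$ be an H-matrix with positive diagonal $D$ and comparison matrix $\langle A\rangle$, and put

$$G=\langle A\rangle^{-1},\qquad \nu=\rho\big(G\operatorname{diag}(G)^{-1}\big),\qquad \delta=1-\rho(|I-D^{-1}A|),\qquad \ell=\log_2\frac{2n}{\delta}.\tag{3}$$

Then $1\le\nu\le\min(n,1/\delta)$. We prove the following.

* A method with $O(\ell)$ fixed preconditioners, each a diagonal shift of $A$ up to scaling, reduces the error by a factor $\varepsilon$ in $O(\sqrt\nu\,\ell^{5/2}(\ell+\log\varepsilon^{-1}))$ steps. This holds for all $b$ and all initial vectors, in a weighted Euclidean norm depending only on $A$ (Theorem 1).
* If $A$ is an M-matrix, no simultaneous method with fixed coefficients (Definition 2) can guarantee one digit in an absolute norm in fewer than $\sqrt\nu/3$ steps. The preconditioners may be dense, may change at every step, and may use all earlier residuals (Theorem 2).

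Thus $\sqrt n$ steps suffice up to logarithms, as for interior point methods [13], although no matrix is ever adapted to the iterates. A single preconditioner cannot give a contraction of this speed (Theorem 3). For the model obstacle problem in three or more dimensions, on the other hand, fixed preconditioning gains at most a constant factor.

We count steps, and do not count the work done once for a given $A$. Methods whose coefficients depend on the iterates are outside our class and can be faster. These include Newton and Krylov methods, spectral extrapolation [20], truncated multigrid [9], and the nearly linear time algorithm for graph Laplacians in [6].

Our method is a variant of Rockafellar's proximal method of multipliers [19], with modulus steps as the inner iteration. Cycles of parameters go back to Peaceman and Rachford [18], and Hadjidimos and Tzoumas [10] used varying parameters in the modulus method. The $\ell_1$ estimate (10) is a discrete form of the contraction property of Brezis and Strauss [5]. The lower bound uses the polynomial method of Nisan and Szegedy [16], in the way that Beals et al. [3] used it for quantum queries. What is new is the quantity $\nu$, the choice of parameters from the diagonals of shifted inverses, and the resulting two-sided bound.

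Section 2 collects notation and lemmas. Section 3 defines the class of methods and the new method. Section 4 proves convergence, and Section 5 proves the lower bounds.

## 2. Preliminaries

Inequalities, absolute values and minima of vectors and matrices are taken entrywise. We write $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th unit vector, $\rho(\cdot)$ for the spectral radius, and $\operatorname{diag}(\cdot)$ for the diagonal part of a matrix. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

**Definition 1.**

(i) $A$ is an *M-matrix* if its off-diagonal entries are nonpositive, it is nonsingular, and $A^{-1}\ge0$.

(ii) $A$ is an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ is an M-matrix.

(iii) A norm is *absolute* if $|\xi|\le|\zeta|$ implies $\|\xi\|\le\|\zeta\|$. All weighted $\ell_p$ norms are absolute.

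(iv) A pair $(y,w)$ of vectors is *complementary* if $\min(y,w)=0$.

**Lemma 1** [7, 11]. *Principal submatrices of an M-matrix are M-matrices. If $A$ is an $H_+$-matrix, then $0<\delta\le1$, and LCP$(A,b)$ has a unique solution $x^*$ for every $b$. Moreover, for diagonal matrices $0\le\Theta'\le\Theta$,*

$$|(A+\Theta)^{-1}|\le(\langle A\rangle+\Theta)^{-1}\le(\langle A\rangle+\Theta')^{-1}.$$

**Lemma 2** (Schur test). *Let $p,q>0$, $|C|p\le\lambda p$ and $|C|^Tq\le\lambda q$. If $T$ is the diagonal matrix with entries $\sqrt{q_i/p_i}$, then $\|TCT^{-1}\|_2\le\lambda$.*

**Proof.** The Cauchy–Schwarz inequality gives $(C\xi)_i^2\le\lambda p_i\sum_j|c_{ij}|\xi_j^2/p_j$. Multiply by $q_i/p_i$ and sum over $i$. □

**Lemma 3** (Markov's inequality [12]). *If $\phi$ is a polynomial of degree at most $k$ with values in a normed space, then $\max_{[0,1]}\|\phi'\|\le2k^2\max_{[0,1]}\|\phi\|$.*

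The vector form follows from the scalar one by applying linear functionals.

From now on, $\Delta=\operatorname{diag}(G)$ and $Q=G\Delta^{-1}$. Thus $Q\ge0$ has unit diagonal and $\nu=\rho(Q)$.

**Lemma 4.** *Let $A$ be an M-matrix, $v\ge0$ and $Av\ge0$. For $S\subseteq\{1,\dots,n\}$, let $\Sigma$ be the diagonal $0$–$1$ matrix that indicates $S$. Define $v^S$ by*

$$\Sigma v^S=\Sigma v,\qquad (I-\Sigma)Av^S=0.$$

*Then $0\le v^S\le v$ and*

$$v^S\ge Q\Sigma v-Q\Sigma(Q-I)\Sigma v.\tag{4}$$

**Proof.** The principal submatrix of $A$ on the complement of $S$ has a nonnegative inverse. So $v^S$ is well defined, and a comparison principle holds: if $\xi\ge0$ on $S$ and $A\xi\ge0$ off $S$, then $\xi\ge0$. Applied to $v^S$ and $v-v^S$, it gives the first assertion.

Put $F=\Sigma(Q-I)\Sigma\ge0$. The right side of (4) is $z=Q(\Sigma-F)v$. Since $AQ=\Delta^{-1}$, the vector $Az$ vanishes off $S$. Also

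$$\Sigma z=(\Sigma+F)(\Sigma-F)v=\Sigma v-F^2v\le\Sigma v.$$

The comparison principle for $v^S-z$ gives (4). □

**Lemma 5.** *Let $A$ be an $H_+$-matrix. Positive diagonal scalings of rows and columns do not change $\nu$ or $\delta$, and*

$$\max\Big(1,\ \frac1{\delta\max_i a_{ii}G_{ii}}\Big)\le\nu\le\min\Big(n,\ \frac1\delta\Big).$$

**Proof.** Such scalings change $Q$ and $|I-D^{-1}A|$ by diagonal similarities. We may therefore assume $D=I$ and $A=\langle A\rangle$. Then $\Delta\ge I$ and $\rho(G)=1/\delta$. The inequalities $Q\ge I$ and $G/\max_iG_{ii}\le Q\le G$ give three of the bounds. For the fourth, take $v=G\mathbf 1>0$ in Lemma 4. Then $v^{\{i\}}=v_iQe_i$, so $Qv=\sum_iv^{\{i\}}\le nv$ and $\nu\le n$. □

Suppose that $I-A$ is the transition matrix of a random walk with killing. Then the row sums of $G$ are the expected lifetimes of the walk, while the row sums of $Q$ are the expected numbers of *distinct* states visited. This is the difference between $1/\delta$ and $\nu$.

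## 3. The cyclic preconditioned simultaneous displacement method for LCP(A, b)

We first describe the methods that will be compared.

**Definition 2.** A *simultaneous method with fixed coefficients* and $k$ steps maps an initial vector $x^0$ to $\hat x=x^0+\sum_{l=1}^kP_lg^l$, where

$$g^l=\min\Big(x^0+\sum_{i<l}U_{li}g^i,\ \ \Omega_l(Ax^0+b)+\sum_{i<l}V_{li}g^i\Big),\qquad l=1,\dots,k.\tag{5}$$

The matrices $P_l,U_{li},V_{li}$ are arbitrary, and the $\Omega_l$ are positive diagonal. They may depend on $A$ in any way, but not on $b$ or $x^0$.

This class contains (2) for every $P$, also when $P$ changes from step to step or momentum terms are added. It contains the modulus-based splitting methods with parameter matrix $\Omega$, started from the modulus variable that corresponds to $x^0-\Omega^{-1}(Ax^0+b)$. It also contains red–black projected SOR, at two steps per sweep. The class is invariant under positive diagonal scalings of the problem.

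Now let $A$ be an $H_+$-matrix. We scale the problem twice. First we replace $A$ by $D^{-1/2}AD^{-1/2}$. The matrix $N=\Delta^{-1/2}G\Delta^{-1/2}$ is nonnegative and has spectral radius $\nu$. Lemma 2 applies to it with

$$\lambda=2\nu,\qquad p=(2\nu I-N)^{-1}\mathbf 1,\qquad q=(2\nu I-N^T)^{-1}\mathbf 1.$$

With the resulting $T$, we replace $A$ by $TAT^{-1}$. The unknown has become $TD^{1/2}x$, and $T=I$ if $A$ is symmetric. In this section and the next, we may therefore assume

$$A=I-B,\qquad \operatorname{diag}(B)=0,\qquad \|N\|_2\le2\nu.\tag{6}$$

Define the constants

$$\Gamma=\frac{2n}\delta,\qquad K=\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad L=5(K+2),\qquad t=\sqrt{1+4L\nu},\qquad m=\lceil4t\ln(3\Gamma)\rceil.$$

For $j=0,\dots,K$, let

$$\mu_j=(2^j-1)\delta,\qquad G_j=(\langle A\rangle+\mu_jI)^{-1},\qquad \Delta_j=\operatorname{diag}(G_j),\qquad E_j=\Delta_j/L,$$

$$M_j=\frac1{2t}\big[(t+1)(A+\mu_jI)+E_j^{-1}\big].$$

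Problem (1) asks for a complementary pair $(y,w)$ with $Ay+b-w=0$. A cycle of our method has $K+1$ stages. Given vectors $\bar w$ and $c$, stage $j$ seeks a complementary pair that nearly annihilates the regularized residual

$$f_j(y,w)=Ax+b-w+\mu_j(x-c),\qquad\text{where } x=y-E_j(w-\bar w).\tag{7}$$

**Cyclic PSD method**

Step 1: Given $x^0$, put $g=\min(x^0,Ax^0+b)$, $y=x^0-g$ and $w=Ax^0+b-g$.

Step 2 (one cycle): Put $\bar w=w$ and $c=y$. For $j=0,\dots,K$, carry out (a) and then (b).

(a) Repeat $m$ times:

$$\tilde y:=y-M_j^{-1}f_j(y,w),\qquad g:=\min(\tilde y,\,tE_jw),\qquad y:=\tilde y-g,\qquad w:=w-(tE_j)^{-1}g.\tag{8}$$

(b) Put $c:=y-E_j(w-\bar w)$.

Step 3: Return $y$ after the prescribed number of cycles. Until then, repeat Step 2.

The pair $(y,w)$ is complementary after every step. By induction, $y-x^0$, $c-x^0$ and $w-(Ax^0+b)$ are fixed linear functions of the earlier vectors $g$. Hence so is $f_j(y,w)$, and the method has the form (5).

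Each $M_j$ has the sparsity pattern of $A$ and need only be factorized once. A step costs one product with $A$, one solve with $M_j$, and $O(n)$ further operations.

## 4. Convergence

We use the weighted $\ell_1$ norm

$$\|\xi\|_u=u^T|\xi|,\qquad u=G^T\mathbf 1\ge\mathbf 1.$$

Since $u^T\langle A\rangle\ge0$, we have $\|B\xi\|_u\le\|\xi\|_u$ and $\|A\xi\|_u\le2\|\xi\|_u$. Note also that $1\le2^K\delta<2$, so $0\le\mu_j<2$.

**Lemma 6.** *Put $N_j=\Delta_j^{-1/2}G_j\Delta_j^{-1/2}$. Then*

(i) $\frac13I\le\Delta_j\le(2^j\delta)^{-1}I$;

(ii) $\Delta_j\le\Delta_{j-1}\le2\Delta_j$ for $j\ge1$;

(iii) $0\le N_j\le N$, *and hence* $\|N_j\|_2\le2\nu$.

**Proof.** We have $G_j=\sum_{l\ge0}|B|^l/(1+\mu_j)^{l+1}$. The diagonal entries of $|B|^l$ are at most $\rho(|B|^l)=(1-\delta)^l$. This gives (i).

For $s>1-\delta$, put $G(s)=(sI-|B|)^{-1}$, and fix an index $i$. Let $B'$ be $|B|$ without row and column $i$. Let $\beta^T$ and $\gamma$ be that row and column without their diagonal entry. Block elimination gives

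$$1/G(s)_{ii}=s-\beta^T(sI-B')^{-1}\gamma.$$

It also shows that the off-diagonal parts of column $i$ and row $i$ of $G(s)/G(s)_{ii}$ are $(sI-B')^{-1}\gamma$ and $\beta^T(sI-B')^{-1}$.

By the Neumann series, the entries of $(sI-B')^{-1}$ are nonincreasing convex functions of $s$. So $1/G(s)_{ii}$ is a positive, increasing, concave function of $s-(1-\delta)\in(0,\infty)$. Such a function at most doubles when its argument doubles. At $s=1+\mu_j$ the argument is $2^j\delta$, which proves (ii).

Finally, the $(i,l)$ entry of $N_j$ is the geometric mean of $G(s)_{il}/G(s)_{ii}$ and $G(s)_{il}/G(s)_{ll}$ at $s=1+\mu_j$. Both ratios are nonincreasing in $s$, which proves (iii). □

By (6) and Lemmas 5 and 6, $\|G\|_2\le2\nu/\delta\le\Gamma$. Since $|A|=I+|B|\le G$, it follows that

$$\|A\|_2\le\|G\|_2\le\Gamma,\qquad \|\xi\|_2\le\|\xi\|_u\le\sqrt n\,\Gamma\|\xi\|_2.\tag{9}$$

The next lemma is the reason for choosing $E_j$ proportional to $\Delta_j$. The matrix $\Theta$ will represent the unknown state of the constraints, and the bounds do not depend on it.

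**Lemma 7.** *Let $\Theta\ge0$ be diagonal, and let $(A+\mu_jI+\Theta)\xi=f+\Theta d$. If $d=0$, then*

$$\|\Theta\xi\|_u\le\|f\|_u.\tag{10}$$

*For arbitrary $d$,*

$$\mu_j\|\xi\|_u\le\|f\|_u+\|\Delta_j^{-1}d\|_u.\tag{11}$$

**Proof.** Put $\tilde G=(\langle A\rangle+\mu_jI+\Theta)^{-1}$. By Lemma 1, $|\xi|\le\tilde G|f|+\tilde G\Theta|d|$. From $u^T\langle A\rangle\ge0$ we obtain

$$u^T(\mu_jI+\Theta)\tilde G\le u^T,\qquad \mu_ju^TG_j\le u^T.$$

The first inequality proves (10), and it also gives $\mu_ju^T\tilde G|f|\le\|f\|_u$.

Let $\theta_i$ be the $i$th diagonal entry of $\Theta$. Lemma 1 and the Sherman–Morrison formula give

$$\tilde G\Theta e_i\le\theta_i\big(\langle A\rangle+\mu_jI+\theta_ie_ie_i^T\big)^{-1}e_i=\frac{\theta_i\,G_je_i}{1+\theta_i(G_j)_{ii}}\le\frac{G_je_i}{(G_j)_{ii}}.$$

Thus $\tilde G\Theta\le G_j\Delta_j^{-1}$, and $\mu_ju^T\tilde G\Theta|d|\le\|\Delta_j^{-1}d\|_u$. This proves (11). □

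**Lemma 8.** *The $m$ steps of stage $j$ multiply $\|f_j(y,w)\|_u$ by at most $\delta/(4L)$.*

**Proof.** Write $E=E_j$, $Y=E(A+\mu_jI)$ and $\Lambda=4L\nu=t^2-1$. We first construct a suitable inner product. Let

$$Z=E^{1/2}(\langle A\rangle+\mu_jI)E^{1/2}-\Lambda^{-1}I=(LN_j)^{-1}-\Lambda^{-1}I.$$

By Lemma 6, $\|LN_j\|_2\le\Lambda/2$. Therefore

$$Z^{-1}=\sum_{l\ge0}\Lambda^{-l}(LN_j)^{l+1}\ge I,\qquad \|Z^{-1}\|_2\le\Lambda.$$

So the entries of $p=Z^{-1}\mathbf 1$ and $q=Z^{-T}\mathbf 1$ lie in $[1,\sqrt n\Lambda]$. Let $T$ be the corresponding diagonal matrix of Lemma 2.

Put $Z'=E^{1/2}(A+\mu_jI)E^{1/2}-\Lambda^{-1}I$. For large $\lambda$ we have $|\lambda I-Z'|=\lambda I-Z$, so Lemma 2 gives $\|\lambda I-TZ'T^{-1}\|_2\le\lambda$. Hence $\zeta^TTZ'T^{-1}\zeta\ge0$ for all $\zeta$. In terms of the absolute norm $\|\xi\|_*=\|TE^{-1/2}\xi\|_2$ and its inner product, this says

$$(Y\xi,\xi)_*\ge\|\xi\|_*^2/\Lambda.$$

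Expanding the squares, we find

$$(t+1)^2\|\xi-(t-1)Y\xi\|_*^2-(t-1)^2\|\xi+(t+1)Y\xi\|_*^2=4t\big(\|\xi\|_*^2-\Lambda(Y\xi,\xi)_*\big)\le0.$$

Consequently $C=[I+(t+1)Y]^{-1}[I-(t-1)Y]$, whose two factors commute, satisfies

$$\|C\|_*\le\frac{t-1}{t+1}\le e^{-2/t}.$$

A complementary pair is determined by $z=y-tEw$, through $2y=|z|+z$ and $2tEw=|z|-z$. Substitution in (7) gives

$$f_j(y,w)=M_j\big(z-C|z|-z_0\big),$$

where $z_0$ is constant during the stage. Step (8) replaces $z$ by $z-M_j^{-1}f_j=C|z|+z_0$. This map is a contraction in $\|\cdot\|_*$, and $M_j^{-1}f_j$ is the difference of two consecutive iterates. So $m$ steps multiply $\|M_j^{-1}f_j\|_*$ by at most $e^{-2m/t}\le(3\Gamma)^{-8}$.

It remains to change norms. We have $n\le\Gamma/2$, $1/\delta\le\Gamma/2$, $10\le L\le8\Gamma$ and $\Lambda\le16\Gamma^2$.

The matrix $M_j$ is a multiple of $A+\Theta$, where $\Theta=\mu_jI+E^{-1}/(t+1)\le LI$. By Lemma 1 and (9), its spectral condition number is at most $(\Gamma+L)\Gamma\le9\Gamma^2$. The condition number of $TE^{-1/2}$ is at most $\Lambda\sqrt{3n/\delta}$. Together with (9), the change of norms therefore costs a factor of at most

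$$\sqrt n\,\Gamma\cdot9\Gamma^2\cdot\Lambda\sqrt{3n/\delta}\le144\,\Gamma^6.$$

Finally, $144\,\Gamma^6(3\Gamma)^{-8}\le1/(16\Gamma^2)\le\delta/(4L)$. □

**Theorem 1.** *Let $A$ be an $H_+$-matrix, scaled as in (6). For every $b$ and $x^0$, each cycle of the cyclic PSD method at least halves $\|Ay+b-w\|_u$. After $s$ cycles,*

$$\|y-x^*\|_2\le2^{-s}\,\Gamma^3\,\|x^0-x^*\|_2.\tag{12}$$

*A cycle has $O(\sqrt\nu\,\ell^{5/2})$ steps. Hence, for $0<\varepsilon<1$, the error is reduced by the factor $\varepsilon$ in*

$$O\big(\sqrt\nu\,\ell^{5/2}(\ell+\log\varepsilon^{-1})\big)$$

*steps. The implied constants are absolute.*

In the original variables, the norm in (12) is a weighted Euclidean norm that depends only on $A$. For symmetric $A$, it is $\|D^{1/2}\cdot\|_2$.

**Proof.** Two complementary pairs $(y,w)$ and $(y',w')$ satisfy $(y_i-y_i')(w_i-w_i')\le0$ for all $i$. So for every positive diagonal $E$ there is a diagonal $\Theta\ge0$ with

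$$w-w'=-\Theta\big[y-y'-E(w-w')\big].\tag{13}$$

Indeed, whenever $w_i\ne w_i'$, the $i$th entry of the bracket is nonzero and has the sign opposite to $w_i-w_i'$.

Consider a cycle that starts from $(\bar y,\bar w)$, and put $\bar r=A\bar y+b-\bar w$. Let $(y^j,w^j)$ be the pair at the end of stage $j$, and let $f^j$ be the value of (7) at the end of part (a) of that stage. Define

$$\psi^j=w^j-\bar w,\qquad c^j=y^j-E_j\psi^j,\qquad r^j=Ac^j+b-w^j,\qquad \alpha_j=\|\bar r\|_u+\|r^j\|_u.$$

Apply (13) with $E=E_j$ to $(y^j,w^j)$ and $(\bar y,\bar w)$. It gives $\psi^j=-\Theta(c^j-\bar y)$, and therefore $(A+\Theta)(c^j-\bar y)=r^j-\bar r$. By (10), used with the shift $\mu_0=0$,

$$\|\psi^j\|_u\le\alpha_j.\tag{14}$$

Stage $0$ starts with residual $\bar r$ and ends with residual $f^0=r^0$. Lemma 8 gives

$$\alpha_0\le(1+2/L)\|\bar r\|_u.\tag{15}$$

Now let $j\ge1$, and put $\xi=c^j-c^{j-1}$ and $d=(E_{j-1}-E_j)\psi^{j-1}$. By Lemma 6 and (14),

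$$\|\Delta_j^{-1}d\|_u\le\frac{\alpha_{j-1}}L,\qquad \|d\|_u\le\frac{\alpha_{j-1}}{L\delta}.$$

At the start of stage $j$, the vector $x$ in (7) equals $c^{j-1}+d$. The initial residual is thus $r^{j-1}+(A+\mu_jI)d$, and its norm is at most $\alpha_{j-1}+4\|d\|_u\le2\alpha_{j-1}/\delta$. Lemma 8 gives

$$\|f^j\|_u\le\frac{\alpha_{j-1}}{2L}.$$

Next apply (13) with $E=E_j$ to $(y^j,w^j)$ and $(y^{j-1},w^{j-1})$. The bracket equals $\xi-d$, so $w^j-w^{j-1}=-\Theta(\xi-d)$ with a new $\Theta\ge0$. Since $f^j=r^j+\mu_j\xi$, we obtain

$$(A+\mu_jI+\Theta)\xi=f^j-r^{j-1}+\Theta d.$$

By (11),

$$\|r^j\|_u\le\|f^j\|_u+\mu_j\|\xi\|_u\le2\|f^j\|_u+\|r^{j-1}\|_u+\frac{\alpha_{j-1}}L.$$

It follows that

$$\alpha_j\le(1+2/L)\,\alpha_{j-1}.\tag{16}$$

At the end of the cycle, $Ay^K+b-w^K=r^K+AE_K\psi^K$. Lemma 6 gives $E_K\le I/L$. From (14)–(16),

$$\|Ay^K+b-w^K\|_u\le\Big(1+\frac2L\Big)\alpha_K-\|\bar r\|_u\le\Big[\Big(1+\frac2L\Big)^{K+2}-1\Big]\|\bar r\|_u.$$

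The last bracket is at most $e^{2/5}-1<1/2$, so the cycle at least halves the residual.

To pass from residuals to errors, let $(y,w)$ be complementary, and put $r=Ay+b-w$ and $w^*=Ax^*+b$. Then

$$(y-x^*)-(w-w^*)=B(y-x^*)+r.$$

Corresponding entries of $y-x^*$ and $w-w^*$ have nonpositive product, so $\langle A\rangle|y-x^*|\le|r|$. Multiplying by $u^T$ gives

$$\|y-x^*\|_2\le\|y-x^*\|_1\le\|r\|_u.$$

After Step 1 we have $r=Bg$. Since $\min(x^*,w^*)=0$,

$$|g|\le\max\big(|x^0-x^*|,\,|A(x^0-x^*)|\big)\le G|x^0-x^*|.$$

By (9), the first residual has norm at most $\sqrt n\,\Gamma^2\|x^0-x^*\|_2\le\Gamma^3\|x^0-x^*\|_2$. This proves (12).

A cycle has $(K+1)m$ steps, with $K+1=O(\ell)$ and $m=O(\sqrt{\nu\ell}\,\ell)$. This gives the stated counts. □

## 5. Optimality

In this section, $A$ is an M-matrix and no scaling is assumed.

**Theorem 2.** *Let $A$ be an M-matrix. Let $\|\cdot\|$ be any absolute norm or, if $A$ is symmetric, the energy norm $(\xi^TA\xi)^{1/2}$. Suppose that a method (5) with $k$ steps satisfies*

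$$\|\hat x-x^*\|\le\tfrac1{10}\|x^0-x^*\|\qquad\text{for all } b \text{ and } x^0.\tag{17}$$

*Then $k\ge\sqrt\nu/3$.*

**Proof.** By the Perron–Frobenius theorem, there is a nonzero $v\ge0$ with $Qv=\nu v$. Then $Av=\Delta^{-1}v/\nu\ge0$, so Lemma 4 applies. Normalize $\|v\|=1$.

Let $S$ be a set of indices, with indicator vector $\sigma$ and indicator matrix $\Sigma$. Choose $b$ so that

$$x^*=\mathbf 1-\sigma,\qquad Ax^*+b=\sigma,$$

and start from $x^0=x^*+\eta v^S$, where $\eta>0$ is small.

By induction on $l$, every $g^l$ is $O(\eta)$. So for small $\eta$, each minimum in (5) selects its first argument on $S$ and its second argument off $S$. Since $\Sigma v^S=\Sigma v$ and $(I-\Sigma)\Omega_lAv^S=0$, we get $g^l=\eta\,p^l(\sigma)$, where

$$p^l(\sigma)=\Sigma\Big(v+\sum_{i<l}U_{li}p^i(\sigma)\Big)+(I-\Sigma)\sum_{i<l}V_{li}p^i(\sigma).$$

Thus $p^l$ is a polynomial in $\sigma$ of degree at most $l$, and $p^l(0)=0$.

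Put $p=-\sum_lP_lp^l$. Then $\hat x-x^*=\eta(v^S-p(\sigma))$, and (17) gives

$$\|p(\sigma)-v^S\|\le\tfrac1{10}\|v^S\|\le\tfrac1{10}\qquad\text{for every } S.\tag{18}$$

Here we used $\|v^S\|\le1$. For an absolute norm, this follows from $0\le v^S\le v$. For the energy norm, it follows from $(v-v^S)^TAv^S=0$.

Now let $S$ contain each index independently with probability $s$, and put $\phi(s)=\mathbb E\,p(\sigma)$. This is a polynomial in $s$ of degree at most $k$. It satisfies $\phi(0)=0$, and $\|\phi(s)\|\le11/10$ on $[0,1]$ by (18).

The diagonal of $Q-I$ is zero, so $\mathbb E[\Sigma(Q-I)\Sigma]=s^2(Q-I)$. Taking expectations in (4) gives

$$\mathbb E\,v^S\ge\big(s\nu-s^2\nu(\nu-1)\big)v.$$

At $s=1/(2\nu)$ we get $\mathbb E\,v^S\ge v/4$, and hence $\|\mathbb E\,v^S\|\ge1/4$. For the energy norm, the last step follows by multiplying by $(Av)^T\ge0$ and using the Cauchy–Schwarz inequality. By (18) and Lemma 3,

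$$\frac14-\frac1{10}\le\Big\|\phi\Big(\frac1{2\nu}\Big)\Big\|\le\frac1{2\nu}\cdot2k^2\cdot\frac{11}{10}.$$

Thus $k^2\ge3\nu/22>\nu/9$. □

The proof uses only strictly complementary solutions, and initial vectors arbitrarily close to them. The obstruction therefore remains after the active set has been identified. The proof is also unchanged if each step evaluates any number of minima in parallel, because the degree still increases by at most one per step.

Theorems 1 and 2 together give the following characterization.

**Corollary.** *For an M-matrix $A$, let $k^*(A)$ be the least number of steps with which a method (5) achieves (17) in some absolute norm. There is an absolute constant $C_0$ such that*

$$\tfrac13\sqrt\nu\le k^*(A)\le C_0\sqrt\nu\,\ell^{7/2}.$$

The next theorem explains why the preconditioner is varied in Section 3. The contraction factor of a stationary iteration such as (2) is governed by $\delta$, even when $\nu$ is much smaller than $1/\delta$.

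**Theorem 3.** *Let $A$ be a symmetric M-matrix, $P$ any matrix, and $\Omega$ a positive diagonal matrix. Suppose that, in some norm, the map*

$$x\mapsto x-P\min\big(x,\Omega(Ax+b)\big)$$

*multiplies the error by at most $\gamma<1$ for all $b$ and $x$. Then $\gamma\ge1-2\sqrt\delta$.*

**Proof.** Take $b$ as in the preceding proof, once with $S=\{1,\dots,n\}$ and once with $S=\emptyset$. Near the two solutions the map is affine, and we obtain $\|I-P\|\le\gamma$ and $\|I-P\Omega A\|\le\gamma$.

The eigenvalues of $\Omega A$ are positive. If $\Omega A\xi=\lambda\xi$ with $\xi\ne0$, then

$$\frac{1-\gamma}{1+\gamma}\le\lambda=\frac{\|P\Omega A\xi\|}{\|P\xi\|}\le\frac{1+\gamma}{1-\gamma}.$$

Let $a$ be the largest diagonal entry of $\Omega D$. The extreme eigenvalues of $\Omega A$ are the extreme values of $\xi^TA\xi/\xi^T\Omega^{-1}\xi$. Unit vectors give $\lambda_{\max}\ge a$. Since $\Omega^{-1}\ge D/a$ and the least eigenvalue of $D^{-1}A$ is $\delta$, we also have $\lambda_{\min}\le a\delta$. Therefore $(1-\gamma)/(1+\gamma)\le\sqrt\delta$, and the assertion follows. □

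For fixed $n$ and $\delta\to0$, such a contraction factor guarantees a digit only after $\Omega(\delta^{-1/2})$ steps. The count in Theorem 1 is a power of $\log(1/\delta)$.

**Example.** Let $A$ be the standard finite difference Laplacian on the unit cube of fixed dimension $d$, with Dirichlet conditions and mesh width $h$. Then (1) is the model obstacle problem, and $\delta=1-\cos\pi h$.

The eigenvalues of $D^{-1}A$ are indexed by $\beta\in\{1,\dots,h^{-1}-1\}^d$, and they are at least $2h^2\|\beta\|_2^2/d$. The squared entries of the orthonormal sine eigenvectors are at most $(2h)^d$. Hence

$$\max_ia_{ii}G_{ii}=O\Big(h^{d-2}\sum_\beta\|\beta\|_2^{-2}\Big).$$

This is $O(h^{-1})$ for $d=1$, $O(|\log h|)$ for $d=2$, and $O(1)$ for $d\ge3$. Lemma 5 and Theorem 2 give the lower bounds in the table below.

For $d=1$, the upper bound follows from the Corollary and $\nu\le n$. For $d\ge2$, we use the accelerated projected gradient method with constant step size, which has the form (5). By [4, Theorem 4.4], its gap in the objective $\frac12x^TAx+b^Tx$ after $k$ steps is at most $2\lambda_{\max}(A)\|x^0-x^*\|_2^2/(k+1)^2$. By strong convexity, it multiplies the Euclidean error by at most $2\sqrt\kappa/(k+1)$, where $\kappa=O(h^{-2})$ is the condition number of $A$.

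Up to constants depending on $d$, we obtain the following bounds on $k^*(A)$.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | $h^{-1/2}$ | $h^{-1/2}\lvert\log h\rvert^{7/2}$ |
| $d=2$ | $h^{-1}\lvert\log h\rvert^{-1/2}$ | $h^{-1}$ |
| $d\ge3$ | $h^{-1}$ | $h^{-1}$ |

The first row shows that the general bound $\sqrt n$ is sharp up to logarithms. The last row shows that, for $d\ge3$, no choice of fixed preconditioners in (5) improves on the order attained without preconditioning. This includes multigrid cycles for $A$ and the exact inverse of $A$.
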